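# Faithful Rule Extraction without Path Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A Datalog program is faithful to a learned model if the two produce the same facts on every dataset. Tena Cucala, Cuenca Grau, and Motik (2022) proved that the program extracted from a max-Neural-LP model is faithful whenever the model's weights and threshold are nonnegative. Their proof, however, first expands every score of the model into a formula ranging over all rules and all their matches. In this paper, we prove the theorem directly from the definitions, without this expansion or any other lemma. Soundness holds because a maximum is at least each of its arguments, and completeness holds because it equals one of them. The proof also separates the hypotheses: soundness needs only nonnegative weights, and completeness needs only a nonnegative threshold. Thus, completeness holds even for models on which the expansion is false.

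## 1 Introduction

Datalog rules offer a way to explain the predictions of a machine learning model: a predicted fact is justified by a rule together with the input facts that match its body. Such explanations can be trusted when the rules are *faithful*, meaning that they derive exactly the model's predictions on every input.

*Neural-LP* (Yang, Yang, and Cohen 2017) is a model that comes with a procedure for extracting rules. Tena Cucala, Cuenca Grau, and Motik (2022), henceforth TCM, showed that some Neural-LP models have no faithful Datalog program. They therefore introduced *max-Neural-LP*, which takes maxima in place of sums. Their main result (TCM, Theorem 3) is that the extracted program is faithful to any such model with nonnegative weights and threshold. Wang et al. (2024) later obtained faithfulness results for variants of a related model, DRUM.

*Path expansion* is the basis of TCM's proof, which is the only published proof of their theorem known to us. They first express each Neural-LP score as a sum over three families of index sequences, by an induction that rearranges six nested sums (their Proposition 1 and Figure 1). They then transfer this calculation to maxima (their Proposition 3), and deduce soundness and completeness from the resulting formula. Expansions of this kind hold over arbitrary semirings and are also used in link prediction (Zhu et al. 2021), but quoting such a result would only move the induction elsewhere.

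*Shortest-path certificates* suggest a more economical argument. To verify a distance label, one combines edge inequalities along a given path, and one follows edges that attain equality back to the source (Ahuja, Magnanti, and Orlin 1993; Rizkallah 2013). The second step is also the traceback associated with the algorithm of Viterbi (1967). Both ideas are classical, and we claim neither as new.

In this paper, we show that these two steps, applied to the defining equations of the model, prove the whole theorem. After giving the definitions in Section 2, we present the proof in Section 3. Each direction takes one paragraph and follows a single match of a single rule. In Section 4, we show that the hypotheses cannot be dropped, and that the completeness argument applies where path expansion fails.

## 2 Background

This section states the definitions of TCM, with their matrix equations written element by element.

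**Datalog.** Fix binary predicates $R_1,\dots,R_\delta$. A *dataset* is a finite set of facts $R_k(c,d)$, where $c$ and $d$ are constants. A *program* $\mathcal R$ is a finite set of rules $H\leftarrow B_1\wedge\dots\wedge B_n$, where $n\ge0$ and the atoms $H,B_i$ may contain variables and constants. For a dataset $D$, the set $T_{\mathcal R}(D)$ consists of the facts $H\sigma$, where $\sigma$ maps the variables of a rule of $\mathcal R$ to constants of $D$ so that every $B_i\sigma$ is in $D$.

A *chain rule* has the form

$$R_h(x_n,x_0)\leftarrow R_{k_n}(x_n,x_{n-1})\wedge\dots\wedge R_{k_1}(x_1,x_0). \tag{1}$$

It derives $R_h(c,d)$ from $D$ exactly when $D$ has constants $e_0,\dots,e_n$ such that

$$e_0=d,\qquad e_n=c,\qquad R_{k_i}(e_i,e_{i-1})\in D\quad\text{for }1\le i\le n. \tag{2}$$

This includes the case $n=0$, where (2) requires $c=d$.

**Max-Neural-LP.** A model of depth $L\ge1$ is a triple $\mathcal M=(\mathbf A,\mathbf B,\beta)$. The *weights* are the elements of the real tensors $\mathbf A$ and $\mathbf B$, which have dimensions $\delta\times\delta\times L$ and $\delta\times(L+1)\times(L+1)$. The real number $\beta$ is the *threshold*. The model is *regular* if its weights and threshold are nonnegative.

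Given a dataset $D$, let $m_k(c,e)$ be $1$ if $R_k(c,e)\in D$ and $0$ otherwise. For a fixed predicate $R_h$ and constant $d$ of $D$, the model gives each constant $c$ of $D$ a *score* $u^\ell(c)$ in each *layer* $\ell=0,\dots,L+1$. The score $u^0(c)$ is $1$ if $c=d$ and $0$ otherwise, and

$$u^\ell(c)=\max_{k,\ \ell',\ e}\ a_{h,k,\ell}\cdot b_{h,\ell,\ell'+1}\cdot m_k(c,e)\cdot u^{\ell'}(e)\qquad\text{for }1\le\ell\le L, \tag{3}$$

$$u^{L+1}(c)=\max_{0\le\ell\le L}\ b_{h,L+1,\ell+1}\cdot u^\ell(c). \tag{4}$$

In (3), the maximum ranges over $1\le k\le\delta$, $0\le\ell'<\ell$, and the constants $e$ of $D$. The set $T_{\mathcal M}(D)$ of predictions consists of the facts $R_h(c,d)$ for which $u^{L+1}(c)>\beta$. Standard Neural-LP has sums in place of the maxima in (3) and (4).

**Extracted Rules.** Given a chain rule (1) and layers $0=\ell_0<\dots<\ell_n\le L$, write

$$w_i=a_{h,k_i,\ell_i}\cdot b_{h,\ell_i,\ell_{i-1}+1}\quad\text{for }1\le i\le n,\qquad w_{n+1}=b_{h,L+1,\ell_n+1}. \tag{5}$$

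For $\gamma\in\mathbb R$, the program $\mathcal R^\gamma_{\mathcal M}$ consists of the chain rules for which some choice of layers gives $w_{n+1}\cdots w_1>\gamma$ (TCM, Definition 1).

**Faithfulness.** A program $\mathcal R$ is *sound* for $\mathcal M$ if $T_{\mathcal R}(D)\subseteq T_{\mathcal M}(D)$ for all datasets $D$. It is *complete* if the reverse inclusion always holds, and *faithful* if equality always holds.

## 3 Proving Faithfulness of Rule Extraction

We prove the theorem in Section 3.1. In Section 3.2, which is not needed for the theorem, we check that $\mathcal R^\gamma_{\mathcal M}$ is also the output of the usual extraction algorithm.

### 3.1 Relating Scores to Rule Matches

The last sentence of the following statement is Theorem 3 of TCM.

**Theorem 1.** *Let $\mathcal M=(\mathbf A,\mathbf B,\beta)$ be a max-Neural-LP model.*

1. *If all weights are nonnegative, then $\mathcal R^\beta_{\mathcal M}$ is sound for $\mathcal M$.*
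2. *If $\beta\ge0$, then $\mathcal R^\beta_{\mathcal M}$ is complete for $\mathcal M$.*

*In particular, if $\mathcal M$ is regular, then $\mathcal R^\beta_{\mathcal M}$ is faithful to $\mathcal M$.*

*Proof of Claim 1.* Suppose that a rule (1) of $\mathcal R^\beta_{\mathcal M}$ derives $R_h(c,d)$ from $D$. Take constants $e_i$ satisfying (2) and layers $\ell_i$ with $w_{n+1}\cdots w_1>\beta$. A maximum is at least each of its arguments, so (3) and (4) give

$$u^{\ell_i}(e_i)\ge w_i\cdot u^{\ell_{i-1}}(e_{i-1})\quad\text{for }1\le i\le n,\qquad u^{L+1}(c)\ge w_{n+1}\cdot u^{\ell_n}(e_n).$$

Since every $w_i$ is nonnegative and $u^0(e_0)=1$, these inequalities combine to $u^{L+1}(c)\ge w_{n+1}\cdots w_1>\beta$. Hence $R_h(c,d)\in T_{\mathcal M}(D)$. □

*Proof of Claim 2.* Suppose that $R_h(c,d)\in T_{\mathcal M}(D)$, so $u^{L+1}(c)>\beta\ge0$. Write $u^{L+1}(c)$ as a term that attains the maximum in (4). This is a product containing one score. As long as that score is not in layer $0$, replace it by a term that attains its maximum in (3). Each replacement preserves the value of the product and leaves one score, in a lower layer, so the process stops after some number $n\ge0$ of replacements. Numbering the choices from last to first, we obtain layers $0=\ell_0<\dots<\ell_n\le L$, indices $k_1,\dots,k_n$, and constants $e_0,\dots,e_n=c$ such that

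$$u^{L+1}(c)=w_{n+1}\cdots w_1\cdot\prod_{i=1}^n m_{k_i}(e_i,e_{i-1})\cdot u^0(e_0).$$

The left side is nonzero, so the factors $m_{k_i}(e_i,e_{i-1})$ and $u^0(e_0)$, which lie in $\{0,1\}$, all equal $1$. Thus (2) holds, and $w_{n+1}\cdots w_1=u^{L+1}(c)>\beta$. Hence rule (1) belongs to $\mathcal R^\beta_{\mathcal M}$ and derives $R_h(c,d)$ from $D$. □

Intuitively, one match is enough to derive a fact in Datalog, so neither direction needs a description of all matches. For soundness the match is given, and for completeness the model's own computation selects it. The proof therefore never interchanges maxima or distributes a product over them.

The matrix form of (3) can also be read as applying the factor $a_{h,k,\ell}\cdot b_{h,\ell,\ell'+1}$ after maximising over $e$. For nonnegative weights the two readings coincide. For arbitrary weights, each score still equals one of the terms in (3), which is all that Claim 2 uses. Theorem 1 thus holds under either reading.

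The proof of Claim 1 also applies to standard Neural-LP, because a sum of nonnegative terms is at least each term. Since $\mathcal R^\gamma_{\mathcal M}\subseteq\mathcal R^\beta_{\mathcal M}$ for $\gamma\ge\beta$, this recovers the soundness claim in Theorem 1 of TCM as well.

### 3.2 Output of the Extraction Algorithm

For each $h$, the algorithm of Yang, Yang, and Cohen (2017), given as Algorithm 1 by TCM, builds sets of pairs, each consisting of a number and a sequence of predicates. With $1\le\ell\le L$, these sets are

$$\begin{aligned}
S_0&=\{\langle1,[\,]\rangle\},\\
S_\ell&=\{\langle a_{h,k,\ell}\cdot b_{h,\ell,\ell'+1}\cdot s,\ [R_k|\rho]\rangle : 1\le k\le\delta,\ 0\le\ell'<\ell,\ \langle s,\rho\rangle\in S_{\ell'}\},\\
S_{L+1}&=\{\langle b_{h,L+1,\ell'+1}\cdot s,\ \rho\rangle : 0\le\ell'\le L,\ \langle s,\rho\rangle\in S_{\ell'}\}.
\end{aligned}$$

We write the most recently added predicate first, to agree with the order of the atoms in (1). Given a threshold $\gamma$, the algorithm outputs rule (1) for each $\langle s,[R_{k_n},\dots,R_{k_1}]\rangle\in S_{L+1}$ with $s>\gamma$.

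**Proposition 1** (TCM, Proposition 2). *The output of the algorithm is $\mathcal R^\gamma_{\mathcal M}$.*

*Proof.* The pairs in $S_{L+1}$ are exactly those obtained from $\langle1,[\,]\rangle$ by passing through some layers $0=\ell_0<\dots<\ell_n\le L$, adding some predicate $R_{k_i}$ on entering layer $\ell_i$ for $1\le i\le n$, and then moving to layer $L+1$. By (5), step $i$ multiplies the number by $w_i$. The resulting pair is $\langle w_{n+1}\cdots w_1,[R_{k_n},\dots,R_{k_1}]\rangle$, so the test $s>\gamma$ is the condition defining $\mathcal R^\gamma_{\mathcal M}$. □

## 4 Analysing the Hypotheses

We next show that Theorem 1 fails if we drop either sign condition or replace maxima by sums. The third claim below is Theorem 2 of TCM. Its proof is their argument of merging two constants, applied to a smaller example.

**Proposition 2.**

1. *For some max-Neural-LP model $\mathcal M$ with $\beta\ge0$, the program $\mathcal R^\beta_{\mathcal M}$ is not sound.*
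2. *For some max-Neural-LP model $\mathcal M$ with nonnegative weights, the program $\mathcal R^\beta_{\mathcal M}$ is not complete.*
3. *Some regular standard Neural-LP model has no faithful program.*

In the proofs, all weights not mentioned are zero.

*Proof of Claim 1.* Take $\delta=2$, $L=1$, $\beta=0$, $b_{1,1,1}=1$, and $a_{1,2,1}=b_{1,2,2}=-1$. The rule $R_1(x_1,x_0)\leftarrow R_2(x_1,x_0)$ has $w_2w_1=1$, so it is extracted. It derives $R_1(c,c)$ from $\{R_2(c,c)\}$. The scores for this fact are $u^0(c)=1$, $u^1(c)=\max\{0,-1\}=0$, and $u^2(c)=0$, so the model does not predict it. □

*Proof of Claim 2.* Take $\delta=L=1$ and $\beta=-1$, and let $D=\{R_1(c,d)\}$ with $c\ne d$. Every final score is $0$, so the model predicts $R_1(d,c)$. No chain rule derives this fact, because $c\ne d$ and no fact of $D$ has $d$ as its first argument. □

*Proof of Claim 3.* Take $\delta=1$, $L=2$, $\beta=1$, and $a_{1,1,1}=a_{1,1,2}=b_{1,1,1}=b_{1,2,2}=b_{1,3,3}=1$. The final score of $R_1(c,c)$ is then $\sum_e m_1(c,e)\cdot m_1(e,c)$. Suppose that $\mathcal R$ is faithful, and choose distinct constants $c$ and $d$ that do not occur in $\mathcal R$. On $\{R_1(c,c),R_1(c,d),R_1(d,c)\}$ the score is $2$, so some rule of $\mathcal R$ derives $R_1(c,c)$. After we replace $d$ by $c$ in the substitution, the same rule derives $R_1(c,c)$ from $\{R_1(c,c)\}$. The score on that dataset is $1$, which contradicts soundness. □

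The first example also separates our argument from path expansion. The expansion states that the final score is the maximum, over all choices of rule, layers, and constants, of $w_{n+1}\cdots w_1$ times the indicator that the body matches. In the example this maximum is $1$, whereas the score is $0$. The expansion is therefore false for this model, yet Claim 2 of Theorem 1 and its proof still apply.

## 5 Conclusion and Future Work

We have proved the faithfulness theorem for max-Neural-LP from two properties of a finite maximum: it bounds its arguments, and it is attained. This removes the path expansion from the proof and shows which half of regularity each direction requires. With signed weights and a nonnegative threshold, the extracted program remains complete but may be unsound. A natural next question is which signed models still admit a faithful Datalog program.
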